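\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MS}{$\eps$-\textsc{Motivating Subgraph}}
\newcommand{\SMS}{\textsc{Simple} $\eps$-\textsc{Motivating Subgraph}}
\newcommand{\IMS}{\textsc{Interval} $\eps$-\textsc{Motivating Subgraph}}

\title{Time-inconsistent Planning:\\ A Sharp Threshold for Robust Motivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent inflates the cost of his next action by a factor $b>1$, and may therefore abandon a task he has begun. In the graph model of Kleinberg and Oren, a designer can help him by deleting edges. Fomin and Str{\o}mme showed that finding such a \emph{motivating subgraph} is NP-complete even when it may branch only once. They also suggested changing the model so that the agent's choice is predictable only when one option wins by a margin.

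We determine the complexity of this problem when the agent may pick any plan whose perceived cost is within a factor $1+\eps$ of the best, for all fixed rationals $b>1$ and $\eps\ge0$. If $\eps\ge (b-1)^2/b$, it is solvable in linear time on all task graphs. For every smaller margin it is NP-complete. In that range the least reward can be approximated within $b-b\eps/(b-1)$ in polynomial time, and within no smaller constant unless $\mathrm P=\mathrm{NP}$. One pruning algorithm, which does not know $\eps$, attains all these upper bounds. The threshold stays the same if a solution with margin $\eps$ is promised but only an ordinary solution is required.

For the original model ($\eps=0$) we also prove W[1]-hardness in the number of branching vertices when every weight and the reward are bounded integers, and $\Sigma_2^p$-completeness when the weights are known only to lie in given intervals, however narrow.
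\end{abstract}

\section{Introduction}

People who overweight the present make plans that they do not keep. Akerlof~\cite{akerlof} explained this by a \emph{salience factor} that multiplies immediate costs. Kleinberg and Oren~\cite{KO} turned his explanation into a model in which an agent walks through a task graph towards a reward. They asked whether a designer can efficiently decide which options to remove so that the agent finishes.

In general the answer is no~\cite{tang,AK}. Fomin and Str{\o}mme~\cite{FS} looked for tractability among the solutions a designer would actually want, and found that even very simple solutions are hard to compute. Their hard instances, however, have an agent who responds reliably to minute differences in cost. At the end of their paper they point out that rounding can reverse such decisions, and propose that a choice should count as certain only if it is made with a margin.

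This leaves open whether the hardness of motivation comes only from near-ties. We show that it does not: every margin below $(b-1)^2/b$ leaves the problem hard. At that value it becomes solvable in linear time.

\subsection{Example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=stealth,thick,v/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (u) at (2,0) {$u$};
\node[v] (t) at (8,0) {$t$};
\node[v] (x) at (5,-1.2) {$x$};
\node[v] (a) at (3.3,1.2) {};
\node[v] (c) at (5,1.2) {};
\node[v] (d) at (6.7,1.2) {};
\path (s) edge node[above]{2} (u)
 (u) edge node[above left]{1} (a)
 (a) edge node[above]{3} (c)
 (c) edge node[above]{6} (d)
 (d) edge node[above right]{10} (t)
 (u) edge node[above]{19} (t)
 (u) edge node[below]{4} (x)
 (x) edge node[below]{14} (t);
\end{tikzpicture}
\caption{Three ways to finish a report.}\label{fig:ex}
\end{figure}

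Emil has salience factor $2$ and must write a report (Figure~\ref{fig:ex}). After a first day of preparation he can work steadily (top), finish in one sitting (middle), or write an outline and then cram (bottom). The reward is $22$.

At $s$ he intends to cram, perceives a cost of $2\cdot2+18=22$, and starts. At $u$ the three options appear to cost $21$, $38$ and $22$, so he switches to steady work. From then on his perceived costs are $22$, $22$ and $20$, and he finishes. The vertex $x$ is a \emph{trap}: there he would perceive a cost of $28$ and give up. The design needs him to plan through the trap and never enter it.

Now suppose that Emil cannot be trusted to tell $21$ from $22$. Then a reward of $22$ is no longer safe. The best remedy is to delete $x$ and pay $23$. The middle edge should stay, although it appears to cost more than the reward, since the top route alone requires $24$ at $s$.

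\subsection{Formal model}

A \emph{task graph} is a directed acyclic graph $G$ with non-negative rational edge weights $w$, a start $s$, and a target $t\ne s$ reachable from $s$. It has $n$ vertices and $m$ edges. Subgraphs of a task graph always contain $s$ and $t$. Throughout, the salience factor $b>1$ and the margin $\eps\ge0$ are fixed rationals.

For a subgraph $H$, let $\dist_H(u,v)$ be the length of a shortest $u$-$v$ path in $H$, or $\infty$ if there is none, and let $d_H(u)=\dist_H(u,t)$. The \emph{perceived costs} of an edge $uv$ and of a vertex $u\neq t$ are
\[
\zeta_H(uv)=b\,w(uv)+d_H(v),\qquad \zeta_H(u)=\min_{uv\in E(H)}\zeta_H(uv),
\]
where $\min\emptyset=\infty$. We omit the subscript when $H$ is clear. Directly from the definitions,
\begin{equation}\label{eq:basic}
d_H(u)\le\zeta_H(u)\le b\,d_H(u).
\end{equation}

\begin{definition}[Motivating with a margin]
An edge $uv$ of $H$ is \emph{admissible} if $\zeta_H(uv)\le(1+\eps)\zeta_H(u)$. Given a reward $r$, an agent at $u\ne t$ abandons the task if $\zeta_H(u)>r$, and otherwise traverses an arbitrary admissible edge. The subgraph $H$ is \emph{$\eps$-motivating for $r$} if every such walk from $s$ ends in $t$. We write $r_\eps(G)$ for the least $r$ for which $G$ has an $\eps$-motivating subgraph.
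\end{definition}

The margin affects only the choice of edge. The rule for abandoning is the usual one, and $\eps=0$ gives the model of~\cite{KO} as formulated in~\cite{FS}.

\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\MS\\
\textbf{Input:} A task graph $G$ and a reward $r$.\\
\textbf{Question:} Does $G$ have a subgraph that is $\eps$-motivating for $r$?
\end{minipage}}\medskip

We also consider two variants. In \SMS{} the input includes an integer $k$, and the subgraph may have at most $k$ \emph{branching vertices}, that is, vertices of out-degree at least two. In \IMS{} we are given weight functions $w^-\le w^+$, and a single subgraph must be $\eps$-motivating for $r$ under every $w$ with $w^-\le w\le w^+$. The basic problem and the simple variant are in NP, since a graph search finds all vertices the agent can visit.

\subsection{Previous work}

For $\eps=0$, NP-completeness is due to Tang et al.~\cite{tang} and to Albers and Kraft~\cite{AK}. The latter show that a shortest path approximates the least reward within a factor $b$, and that the best polynomial-time ratio is $\Theta(\sqrt n)$ when $b$ is part of the input, unless $\mathrm P=\mathrm{NP}$. The construction in the arXiv version of their paper takes $b=3\alpha+3$ to create a gap $\alpha$.

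Fomin and Str{\o}mme~\cite{FS} solve the case $k=0$ in linear time and prove NP-completeness for $k\ge1$. For integer weights of sum $W$ they give an $(nW)^{\mathcal O(k)}$ algorithm. They also note W[1]-hardness in $k$, with weights that grow with $k$, and ask whether it persists for constant $W$. Belova et al.~\cite{BDFGI,BDIS} study the related problem of steering the agent through prescribed edges, with algorithms for structurally restricted graphs.

Two earlier algorithms are close to ours in spirit. Kleinberg, Oren and Raghavan~\cite{KOR} prune a task graph backwards for \emph{sophisticated} agents, who foresee their own bias. Their procedure deletes every edge that appears too expensive, whereas the example shows that we must keep such edges. Albers and Kraft~\cite{AKunc} design penalty fees for agents with uncertain or varying bias, and obtain a polynomial algorithm when the bias may temporarily vanish. Such an agent may always follow a shortest path. In our model this is guaranteed only for $\eps\ge b-1$, which is strictly above the threshold.

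\subsection{Our contribution}

Define
\[
\eps^*=\frac{(b-1)^2}{b},\qquad \rho=\rho(b,\eps)=\max\Big\{1,\ b-\frac{b\,\eps}{b-1}\Big\}.
\]
Thus $\rho$ falls linearly from $b$ at $\eps=0$ to $1$ at $\eps=\eps^*$. We say that an instance has \emph{bounded weights} if the reward and each edge weight are integers bounded by a constant. The constant may depend on $b$, $\eps$ and the gap $\alpha$ in the statement. Our main result settles both complexity and approximability for every $b$ and $\eps$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] A polynomial-time algorithm, independent of $\eps$, finds a reward of at most $\rho\cdot r_\eps(G)$ and a subgraph that is $\eps$-motivating for it. If $\eps\ge\eps^*$, then \MS{} is solvable in linear time.
\item[(ii)] If $\eps<\eps^*$, then \MS{} is NP-complete. For every constant $1\le\alpha<\rho$ it is NP-hard to distinguish $r_\eps(G)\le r$ from $r_\eps(G)>\alpha r$, even with bounded weights.
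\end{enumerate}
\end{theorem}

For mild biases the threshold is of second order in $b-1$. For example, a margin of one percent suffices when $b=1.1$. At the other extreme, $\eps=0$, the theorem shows that the ratio $b$ of~\cite{AK} is optimal for every fixed $b$.

One might suspect that part (ii) just moves the near-ties to the boundary of the margin. The next theorem rules this out, because its no-instances defeat the designer even if the agent has no margin at all.

\begin{theorem}\label{thm:promise}
Let $\eps<\eps^*$ and $1\le\alpha<\rho$. If $b>2$, assume also that $\alpha<(b+1)/2$. Then it is NP-hard to distinguish $r_\eps(G)\le r$ from $r_0(G)>\alpha r$, even with bounded weights.
\end{theorem}

The extra assumption holds automatically when $\eps\ge\eps^*/2$. The theorem can be read as a statement about stable instances of the original problem, in the spirit of Bilu and Linial~\cite{BL}. Call $(G,r)$ \emph{$\eps$-stable} if $r_0(G)\le r$ implies $r_\eps(G)\le r$. On $\eps$-stable instances, the original problem is solvable in linear time when $\eps\ge\eps^*$ and is NP-hard otherwise.

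The same threshold governs simple solutions.

\begin{theorem}\label{thm:simple}
\begin{enumerate}
\item[(i)] If $\eps\ge\eps^*$, then \SMS{} is solvable in time $\mathcal O(n^k(n+m))$.
\item[(ii)] If $\eps<\eps^*$, it is NP-complete for every fixed $k\ge1$, with weights encoded in binary.
\item[(iii)] If $\eps<\eps^*$, it is W[1]-hard parameterized by $k$, even with bounded weights.
\end{enumerate}
\end{theorem}

With $\eps=0$, part (iii) answers the question of~\cite{FS} affirmatively if the constant bounds each weight. If it bounds their sum, the problem is polynomial, as we observe at the end of Section~\ref{sec:hard}.

Finally we turn to rounding, which was the reason for proposing a margin. Without a margin, protecting a design against rounding errors moves the problem up the polynomial hierarchy.

\begin{theorem}\label{thm:interval}
\begin{enumerate}
\item[(i)] If $\eps\ge\eps^*$, then \IMS{} is solvable in linear time.
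\item[(ii)] If $\eps=0$, it is $\Sigma_2^p$-complete. For all constants $1\le\alpha<b$ and $\eta>0$, it is $\Sigma_2^p$-hard to distinguish instances solvable with reward $r$ from instances not solvable with reward $\alpha r$, even if $w^+\le(1+\eta)w^-$.
\end{enumerate}
\end{theorem}

\section{Pruning traps (proof of Theorems~\ref{thm:main}(i) and~\ref{thm:simple}(i))}\label{sec:alg}

\begin{definition}[Trap-free subgraph]
A subgraph $H$ is \emph{trap-free for $r$} if $\zeta_H(u)\le r$ for every $u\in V(H)\setminus\{t\}$.
\end{definition}

Such a subgraph is $\eps$-motivating for $r$ whatever $\eps$ is, since the agent has no vertex at which to give up. We first show that trap-free subgraphs are easy to find, and then bound what is lost by insisting on them.

\begin{algo}[Pruning]\label{alg}
The input is $G$, $r$, and a set $B\subseteq V(G)$ of vertices that may branch. Set $\delta_t=0$, and process the vertices $u\ne t$ in reverse topological order. Call an edge $uv$ \emph{affordable} if $b\,w(uv)+\delta_v\le r$.
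\begin{enumerate}
\item If $u$ has no affordable edge, delete $u$ and set $\delta_u=\infty$.
\item Otherwise, if $u\in B$, keep all edges $uv$ with $\delta_v<\infty$. If $u\notin B$, keep only one affordable edge, chosen to minimize $w(uv)+\delta_v$. In both cases let $\delta_u$ be the minimum of $w(uv)+\delta_v$ over the kept edges.
\end{enumerate}
If $\delta_s<\infty$, return the surviving vertices and kept edges. Otherwise report failure.
\end{algo}

For $B=\emptyset$ this is the path algorithm of~\cite{FS}. For $B=V(G)$ it simply deletes traps until none remain.

\begin{lemma}\label{lem:prune}
Algorithm~\ref{alg} uses $\mathcal O(n+m)$ arithmetic operations. If $G$ has a subgraph that is trap-free for $r$ and branches only in $B$, the algorithm returns such a subgraph. Otherwise it fails.
\end{lemma}

\begin{proof}
Each edge is examined a constant number of times. In a returned graph, $\delta_u$ is the distance from $u$ to $t$, and every vertex other than $t$ keeps an affordable edge. So this graph is trap-free, and it branches only in $B$.

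Conversely, let $H$ be trap-free and branch only in $B$. We prove $\delta_u\le d_H(u)$ for all $u\in V(H)$, in reverse topological order. This is clear for $t$. For $u\ne t$, an edge attaining $\zeta_H(u)$ is affordable by induction, so $u$ survives. If $u\in B$, all edges leaving $u$ in $H$ are kept. If $u\notin B$, only one edge leaves $u$ in $H$, and it is among the affordable edges over which the algorithm minimizes. Either way $\delta_u\le d_H(u)$. In particular $\delta_s<\infty$.
\end{proof}

The next lemma explains the threshold. If a shortest path is not admissible, then so much of its length lies in its first edge that the remainder cannot contain an expensive trap.

\begin{lemma}\label{lem:key}
If $H$ is $\eps$-motivating for $r$, then $H$ has a subgraph that is trap-free for $\rho r$.
\end{lemma}

\begin{proof}
Write $d=d_H$ and $\zeta=\zeta_H$. Let $R$ be the set of vertices the agent can visit in $H$, and let $Z=\{v\in V(H): b\,d(v)\le\rho r\}$. Put $H'=H[R\cup Z]$. It contains $s$ and $t$.

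Take $u\in V(H')\setminus\{t\}$, and let $ux$ be the first edge of a shortest $u$-$t$ path in $H$. We claim that $x\in V(H')$. If $u\in Z$, then $x\in Z$. If $u\in R$ and $ux$ is admissible, then $x\in R$. In the remaining case $u\in R$ and
\[
b\,d(u)-(b-1)\,d(x)=\zeta(ux)>(1+\eps)\,\zeta(u)\ge(1+\eps)\,d(u).
\]
Rearranging, and using $d(u)\le\zeta(u)\le r$, we get
\[
b\,d(x)<\Big(b-\frac{b\,\eps}{b-1}\Big)d(u)\le\rho r .
\]
Hence $x\in Z$, which proves the claim.

It follows that $d_{H'}=d$ on $V(H')$. For $u\in R\setminus\{t\}$, an edge attaining $\zeta(u)$ is admissible and therefore lies in $H'$, so $\zeta_{H'}(u)\le r$. For $u\in Z\setminus\{t\}$, inequality~\eqref{eq:basic} gives $\zeta_{H'}(u)\le b\,d(u)\le\rho r$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:simple}(i)]
Let $r^\circ$ be the least reward for which $G$ has a trap-free subgraph. By Lemma~\ref{lem:key}, $r_\eps(G)\le r^\circ\le\rho\, r_\eps(G)$. Scale the weights to integers, of sum $W$. Then $r^\circ\le bW$, and $r^\circ$ times the denominator of $b$ is an integer. So binary search with $B=V(G)$ finds $r^\circ$ and a corresponding subgraph in polynomial time.

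If $\eps\ge\eps^*$, then $\rho=1$, and one run with $B=V(G)$ decides \MS. Passing to a subgraph creates no new branching vertices. Hence \SMS{} is decided by trying every set $B$ of size $\min\{k,n\}$.
\end{proof}

Optimal solutions above the threshold need not be simple. Take a long path of unit edges from $s$ to $t$, and join each vertex not yet adjacent to $t$ directly to $t$ by an edge of weight $D$. This graph is trap-free for $D+b$. With a reward below $bD$, the agent's best option is never a direct edge, so he can walk the whole path and needs a direct edge within distance $bD$ of every vertex far from $t$. Thus a bounded number of branchings can cost a factor arbitrarily close to $b$, for every $\eps$.

\section{Below the threshold (proof of Theorems~\ref{thm:main}(ii) and~\ref{thm:simple}(ii),(iii))}\label{sec:hard}

In this section $\eps<\eps^*$, $\lambda=1+\eps$ and $1\le\alpha<\rho$. We build a \emph{gate}, which the agent can pass only if a certain distance in an auxiliary graph is close to a prescribed value. A main path with tempting shortcuts, preceded by a stretch that amplifies errors, was used by Albers and Kraft~\cite{AK}. Confining a length between temptation and abandonment is the idea behind the reduction in~\cite{FS}. We choose the weights so that the estimate in Lemma~\ref{lem:key} is nearly tight.

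\subsection{Gates}\label{sec:gates}

Let $F$ be an acyclic digraph with non-negative weights and a sink $z$, and let $L\ge1$ be an integer. For a positive integer $M$, put
\[
D=ML,\qquad C=D+bL,\qquad r=C+1,\qquad q=\frac{\lambda C+1-D}{b-1},\qquad h=D-L-q .
\]
Then $q>0$, and
\[
r\le L(M+b+1),\qquad bh\ge L\Big(\rho M-b-\frac{b(\lambda b+1)}{b-1}\Big).
\]
Since $\rho>\alpha$, we can fix $M$ and then an integer $N$, both depending only on $b,\eps,\alpha$, such that
\begin{equation}\label{eq:par}
bh>\alpha r\qquad\text{and}\qquad NL>\alpha r .
\end{equation}
Our task graphs consist of the following parts.
\begin{itemize}
\item The graph $F$, and an edge $zt$ of weight $h$.
\item A \emph{tail}: a path of $M$ edges of weight $L$ from a vertex $\tau$ to $t$.
\item A \emph{spine}: an acyclic digraph that contains $s$, has $\tau$ as a sink, and has all edge weights equal to $L$.
\item At most one \emph{shortcut} at each spine vertex $v\ne\tau$. A shortcut of \emph{type} $(x,a)$, where $x\in V(F)$ and $0\le a\le L$, is a path $v,v',x$ through a new vertex $v'$, with weights $q$ and $L-a$.
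\end{itemize}
A shortcut of type $(z,0)$ is \emph{rigid}. The \emph{anchors} are $\tau$ and the spine vertices with rigid shortcuts. A subgraph is \emph{full} if it contains every edge outside $F$. In a full subgraph, perceived costs along the tail are below $C$.

Fix a subgraph $H$. For a spine vertex $v$, let $e(v)=d_H(v)-D$, and let $\mu(v)$ be the minimum of $e(u)$ over the spine edges $vu$ of $H$. If $v$ has a shortcut of type $(x,a)$, and $H$ contains both this shortcut and $zt$, let $f(v)=\dist_H(x,z)-a$. Otherwise let $f(v)=\infty$.

The best route through the shortcut has length $D+f(v)$. Its perceived cost is $(b-1)q+D+f(v)=\lambda C+1+f(v)$. The best spine edge has perceived cost $C+\mu(v)$. Hence, for a spine vertex $v\ne\tau$,
\begin{equation}\label{eq:rec}
e(v)=\min\{f(v),\,L+\mu(v)\},
\end{equation}
and, provided that $\zeta_H(v)$ is finite,
\begin{equation}\label{eq:adm}
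\text{the shortcut at $v$ is admissible}\iff f(v)+1\le\lambda\,\mu(v).
\end{equation}

We record two more facts. First, $f\ge-L$ and $e(\tau)\ge0$, so~\eqref{eq:rec} gives $e\ge-L$ on the whole spine. Applying~\eqref{eq:rec} again, every anchor has $e\ge0$, with equality if $H$ is full. Second, if $H$ is $\eps$-motivating for $\alpha r$, then no shortcut is admissible at a vertex the agent can visit. Indeed, from inside a shortcut every path to $t$ passes through $z$, and $\zeta_H(z)\ge bh>\alpha r$.

\begin{definition}[Gate]
A \emph{gate of type $(x,a)$} is a spine path $g_1,\dots,g_N,g,g'$ in which $g_1,\dots,g_N$ have rigid shortcuts, $g$ has a shortcut of type $(x,a)$, and the \emph{exit} $g'$ is an anchor. No other spine edges leave $g_1,\dots,g_N,g$.
\end{definition}

\begin{lemma}\label{lem:gate}
Consider a gate of type $(x,a)$ and a subgraph $H$.
\begin{enumerate}
\item[(a)] If $H$ is full and $|\dist_H(x,z)-a|<1/\lambda$, then an agent at $g_1$ with reward $r$ necessarily walks to the exit.
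\item[(b)] If $H$ is $\eps$-motivating for $\alpha r$ and the agent can visit $g_1$, then $|\dist_H(x,z)-a|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi=f(g)$.

(a) All anchors have $e=0$, and $e(g)=\min\{\phi,L\}=\phi$. The pair $(f,\mu)$ equals $(0,0)$ at $g_1,\dots,g_{N-1}$, equals $(0,\phi)$ at $g_N$, and equals $(\phi,0)$ at $g$. Since $|\phi|<1/\lambda$, no shortcut is admissible by~\eqref{eq:adm}. Each spine edge of the gate has perceived cost at most $C+1=r$.

(b) The agent neither abandons nor takes a shortcut, so he traverses the entire gate. At $g$, condition~\eqref{eq:adm} gives $\phi+1>\lambda e(g')\ge0$, so $\phi>-1$.

Suppose that $\phi\ge1$, possibly $\phi=\infty$. Then $e(g)\ge1$ by~\eqref{eq:rec}. Now $f(g_N)\in\{0,\infty\}$, and the value $0$ would make the shortcut at $g_N$ admissible. Hence $f(g_N)=\infty$ and $e(g_N)=L+e(g)\ge1$. The same argument applies in turn to $g_{N-1},\dots,g_1$. We obtain $\zeta_H(g_1)\ge d_H(g_1)\ge NL>\alpha r$, a contradiction. Thus $|\phi|<1$, and $\phi=\dist_H(x,z)-a$.
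\end{proof}

\subsection{Prescribing small distances}

A \emph{demand} is a pair $(x,a)$. A subgraph $F'\subseteq F$ \emph{meets} it if $\dist_{F'}(x,z)=a$. To keep the weights bounded, we need a hard problem that uses only constantly many different distances.

We reduce from \textsc{Multicolored Clique}. Its input is a graph with vertex classes $V_1,\dots,V_\kappa$, each numbered $1,\dots,\nu$, and it asks for a clique with one vertex in each class. This problem is NP-hard, and W[1]-hard parameterized by $\kappa$~\cite{cygan}. As in the reduction of Slivkins~\cite{slivkins}, a path will select a vertex by leaving a gap that other paths must use.

\begin{lemma}\label{lem:clique}
From an instance of \textsc{Multicolored Clique} one can construct, in polynomial time, a graph $F$ with weights in $\{0,1,2,3\}$ and $\kappa+\binom\kappa2$ demands with values in $\{1,4,5\}$, such that the following hold. If there is a clique, then some subgraph of $F$ without branching vertices meets all demands. If there is no clique, then no subgraph meets all demands.
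\end{lemma}

\begin{proof}
Let $a_j=4$ for even $j$ and $a_j=5$ for odd $j$. For every class $i$, create vertices $y_{i,0},\dots,y_{i,\nu}$ and an edge $y_{i,\nu}z$ of weight $0$. For $1\le p\le\nu$, join $y_{i,p-1}$ to $y_{i,p}$ by a \emph{skip edge} of weight $1$, and also by a \emph{lane}
\[
y_{i,p-1},\ o_{i,p,i+1},\ o_{i,p,i+2},\ \dots,\ o_{i,p,\kappa},\ c_{i,p},\ y_{i,p}
\]
whose edges have weight $0$. Add an edge $c_{i,p}z$ of weight $2$.

For every pair $i<j$, create a vertex $x_{ij}$ with an edge of weight $0$ to $o_{i,p,j}$ for each $p$. Whenever vertex $p$ of $V_i$ is adjacent to vertex $p'$ of $V_j$, add an edge from $o_{i,p,j}$ to $c_{j,p'}$ of weight $a_j-2$. Edges between classes go from smaller to larger index, so $F$ is acyclic. The demands are all pairs $(y_{i,0},1)$ and $(x_{ij},a_j)$.

Suppose that $p_1,\dots,p_\kappa$ form a clique. For each $i$, keep the $y_{i,0}$-$z$ path that skips lane $p_i$ and uses all other lanes. For $i<j$, keep the path $x_{ij},o_{i,p_i,j},c_{j,p_j},z$. These paths have the demanded lengths, and every vertex of their union has out-degree at most one.

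Conversely, let $F'$ meet all demands. Below, ``distance'' means distance to $z$ in $F'$. A shortest path from $y_{i,0}$ has length $1$, so it uses no edge of weight $2$ or $3$. It therefore skips exactly one lane $p_i$ of class $i$ and traverses all the others. Consequently all vertices on the other lanes have distance at most $1$, and $y_{i,p_i}$ has distance $0$.

A shortest path from $x_{ij}$ first enters a vertex $o_{i,p,j}$ of distance $a_j>1$, so $p=p_i$. Thus $o_{i,p_i,j}$ has distance $a_j$ for all $i<j$. The path cannot continue along the lane. The next vertex there is either $o_{i,p_i,j+1}$, of distance $a_{j+1}\ne a_j$, or $c_{i,p_i}$, whose distance is $0$, $2$ or $\infty$. So the path moves to some $c_{j,p'}$, which must have distance $2$. This forces $p'=p_j$. Hence $p_i$ and $p_j$ are adjacent for all $i<j$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(ii) and~\ref{thm:simple}(iii)]
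Take $F$ from Lemma~\ref{lem:clique}, and let $L=5$. Let the spine be a chain with one gate of type $(x,a)$ for each demand $(x,a)$. The first gate begins at $s$, each exit is the first vertex of the next gate, and the last exit is $\tau$.

If there is a clique, keep the subgraph of $F$ given by Lemma~\ref{lem:clique}, together with all edges outside $F$. By Lemma~\ref{lem:gate}(a), the result is $\eps$-motivating for $r$. It has $k=(N+1)\big(\kappa+\binom\kappa2\big)$ branching vertices.

If some subgraph is $\eps$-motivating for $\alpha r$, then the agent passes every gate. Distances in $F$ are integers, so by Lemma~\ref{lem:gate}(b) all demands are met, and there is a clique.

The reward $r$ and the weights $0,\dots,5,q,h$ are rationals that depend only on $b,\eps,\alpha$. Multiplying them by a common denominator gives bounded weights. The reduction takes polynomial time, and $k$ depends only on $\kappa$. So it proves both NP-hardness and W[1]-hardness.
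\end{proof}

\subsection{One branching vertex}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(ii)]
Following~\cite{FS}, we reduce from \textsc{Subset Sum}~\cite{karp}, with positive integers $n_1,\dots,n_\ell$ and target $a\ge1$. Let $F$ lead from a vertex $x$ to $z$ through $\ell$ stages in series, where stage $i$ consists of two internally disjoint paths of lengths $0$ and $n_i$. Take $\alpha=1$ and $L=a$. The spine is the path $s,g,\tau$. The only shortcut is at $g$ and has type $(x,a)$. We use the reward $C$ in place of $r$. As $M$ is constant, the instance has polynomial size.

If a subset sums to $a$, keep only the corresponding path in $F$, and everything outside $F$. Then $f(g)=\mu(g)=e(g)=0$. The agent perceives cost $C$ at $s$ and at $g$, and the shortcut is not admissible. Only $g$ branches.

Conversely, let $H$ be $\eps$-motivating for $C$. The shortcut is not admissible, so $f(g)>-1$. From $\zeta_H(s)=C+e(g)\le C$ and~\eqref{eq:rec} we get $f(g)\le0$. By integrality $f(g)=0$, so some subset sums to $a$.
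\end{proof}

Finally, suppose that $\eps=0$ and that the \emph{sum} $W$ of the integer weights is constant. If all edges leaving a vertex of a motivating subgraph have weight $0$, we may keep just one of them, leading to a successor nearest to $t$. This changes no distance and gives the agent no new move. Hence $W$ branching vertices always suffice, and the algorithm of~\cite{FS}, run with parameter $\min\{k,W\}$, takes polynomial time.

\section{Hardness without near-ties (proof of Theorem~\ref{thm:promise})}\label{sec:promise}

A gate relies on shortcuts that lie just outside the margin, so we need a different construction. Now the agent's own route will encode a truth assignment, and the shortcuts that keep him going will have to avoid that route.

\paragraph{Parameters.}
Choose a rational $\gamma>\eps/(b-1)$ such that $b(1-\gamma)>\alpha$ and, if $b>2$, also $1+b\gamma>\alpha$. For $b\le2$, any $\gamma$ slightly above $\eps/(b-1)$ works. For $b>2$, any $\gamma$ slightly above $\max\{\eps/(b-1),\,(b-1)/(2b)\}$ works, because $\alpha<\min\{\rho,(b+1)/2\}$.

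Let $D$ be a large integer for which $q=\gamma D$ is an integer. Put $h=D-q$ and $r=D+\lceil b\rceil+1$. For $D$ large enough,
\begin{equation}\label{eq:par2}
bq+h>(1+\eps)r,\qquad bh>\alpha r,\qquad\text{and, if $b>2$,}\quad bq+D>\alpha r .
\end{equation}
Fix an integer $N>\max\{\alpha r,2D\}$. Let $J=1$ if $b\le2$, and $J=N$ if $b>2$. All these numbers are constants.

\paragraph{Construction.}
Let $\varphi$ be a 3-CNF formula with $\ell$ clauses. In this section \emph{spine edges} have weight $1$. To put pieces \emph{in series} means to join the last vertex of each to the first vertex of the next by a spine edge. A \emph{corridor for} a vertex $x$ is a path of $N$ spine edges, each of whose vertices has an edge of weight $q$ to $x$, called its \emph{shortcut}.

Create an edge $zt$ of weight $h$. We define \emph{blocks} $B_j(x)$ recursively. The block $B_0(x)$ is a corridor for $x$. For $j\ge1$, the block $B_j(x)$ is built as follows.
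\begin{enumerate}
\item Create a new \emph{literal vertex} for every literal, with an edge of weight $0$ to $z$. Create new \emph{clause vertices} $x_1,\dots,x_\ell$, with edges of weight $0$ from $x_i$ to the literals of clause $i$. These are the literal and clause vertices \emph{of} this block.
\item Put $B_{j-1}(x_1),\dots,B_{j-1}(x_\ell)$ and a corridor for $x$ in series.
\item For each variable in turn, add spine edges from the current last vertex to both of its literal vertices, and from both of these to the first vertex of a new corridor for $x$.
\end{enumerate}
The graph $G$ has in series a corridor for $z$ beginning at $s$, the block $B_J(z)$, and a tail of $D$ spine edges ending at $t$. It is acyclic: order the vertices along the spine, place the clause vertices of a block just before its first literal vertex, and place $z$ just before $t$. It has polynomial size because $J$ is constant.

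\begin{claim}\label{cl:yes}
If $\varphi$ is satisfiable, then $r_\eps(G)\le r$.
\end{claim}

\begin{proof}
Fix a satisfying assignment. In every block, delete the spine edges at true literals and the edges from false literals to $z$. Let each clause vertex keep one edge, to a true literal. The spine is now a path, and $z$ and all clause vertices have distance $h$ to $t$. By backward induction, corridor vertices have distance $D$ and false literals have distance $D+1$.

Every spine edge thus has perceived cost at most $b+D+1\le r$. Every shortcut has perceived cost $bq+h>(1+\eps)r$. So the agent follows the spine to $t$.
\end{proof}

\begin{claim}\label{cl:no}
If $\varphi$ is unsatisfiable, then $r_0(G)>\alpha r$.
\end{claim}

\begin{proof}
Suppose that $H$ is $0$-motivating for $\alpha r$. We may assume $V(H)=V(G)$. Write $d=d_H$, and fix one walk of the agent. Every path to $t$ from outside the tail contains $zt$ or the whole tail, so it has length at least $h$. Hence the first vertex $u$ of a corridor for $x$ satisfies
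\begin{equation}\label{eq:cor}
d(u)\ge\min\{N,\ q+d(x)\}\ge D .
\end{equation}

Call a literal or clause vertex \emph{short} if its distance to $t$ is $h$. A literal vertex of $B_j(x)$ has edges only to $z$ and to the first vertex of a corridor for $x$. Moreover $d(z)\in\{h,\infty\}$. It follows that every literal or clause vertex $v$ of $B_j(x)$ that is not short satisfies
\begin{equation}\label{eq:long}
d(v)\ge\min\{N,\ q+d(x)\}\ge D .
\end{equation}

The agent never visits $z$, since $bh>\alpha r$. From a short literal vertex he would move to $z$, and from a short clause vertex he would move to a short literal vertex. So he visits no short vertex.

Suppose that he traverses a block $B_j(x)$ with $j\ge1$ along the spine. Then he visits exactly one literal of each variable. Declare these literals false. Since $\varphi$ is unsatisfiable, some clause has only visited literals, and none of them is short. We conclude:
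\begin{quote}
$(\ast)$ A block $B_j(x)$ with $j\ge1$ that is traversed along the spine has a clause vertex that is not short.
\end{quote}

\emph{Case $b>2$.} A shortcut leads to $z$, leads to a short vertex, or has perceived cost at least $bq+D>\alpha r$. So the agent never leaves the spine. By $(\ast)$ and~\eqref{eq:long}, every block $B_j(x)$ with $j\ge1$ contains a block $B_{j-1}(x')$ with $d(x')\ge\min\{N,q+d(x)\}$. Descending $J$ times from $B_J(z)$, we reach a corridor for a vertex of distance at least $\min\{N,Jq\}=N$. By~\eqref{eq:cor}, its first vertex has distance at least $N>\alpha r$. The agent abandons there, a contradiction.

\emph{Case $b\le2$.} Here $J=1$. We claim that there is a clause vertex $x_i$, not short, such that the agent walks along the spine from $s$ to the first vertex $u$ of the corridor for $x_i$. If he never leaves the spine, this follows from $(\ast)$. Otherwise take the clause vertex that he enters when he first leaves it. By~\eqref{eq:cor} and~\eqref{eq:long}, $d(u)\ge D+q$.

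Now go backwards from $u$ to $s$. Let $vv^+$ be a spine edge on this stretch with $d(v^+)\ge D+q$. The agent chose this edge, whose perceived cost is at least
\[
b+D+q>D+(b-1)q=bq+h .
\]
So $H$ contains no shortcut from $v$ to a vertex of distance $h$. Any other shortcut from $v$ leads to a vertex of distance at least $D$. Hence $d(v)\ge D+q$, and the argument continues back to $s$. In particular, no shortcut of the initial corridor for $z$ lies on a path to $t$ in $H$. Thus $d(s)\ge N>\alpha r$, again a contradiction.
\end{proof}

Since 3-SAT is NP-hard~\cite{karp}, Claims~\ref{cl:yes} and~\ref{cl:no} prove Theorem~\ref{thm:promise}.

We remark that the decision problem has the same threshold under an additive margin, where $uv$ is admissible if $\zeta(uv)\le\zeta(u)+\eps r$. Wherever the agent does not abandon, this rule allows at least the moves that ours does, so the algorithm of Section~\ref{sec:alg} applies for $\eps\ge\eps^*$. For $\eps<\eps^*$, the subgraph of Claim~\ref{cl:yes} remains motivating, and Claim~\ref{cl:no} still excludes all solutions when $\varphi$ is unsatisfiable.

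\section{Uncertain weights (proof of Theorem~\ref{thm:interval})}

\begin{proof}[Proof of part (i)]
Lowering weights lowers all perceived costs. So a subgraph that is trap-free for $r$ under $w^+$ solves the interval instance. Conversely, a solution is $\eps$-motivating for $r$ under $w^+$, and by Lemma~\ref{lem:key} with $\rho=1$ it contains such a trap-free subgraph. It suffices to run Algorithm~\ref{alg} on $w^+$ with $B=V(G)$.
\end{proof}

In particular, rounding is harmless when $\eps\ge\eps^*$. If each weight is rounded up by a factor of at most $1+\eta$, then the computed subgraph works for the true weights, and its reward is within a factor $1+\eta$ of optimal.

\begin{proof}[Proof of part (ii)]
We first prove membership in $\Sigma_2^p$. Suppose that a subgraph $H$ fails under some weight function between $w^-$ and $w^+$. Fix a failing walk, and fix the first edge of a shortest path at every vertex other than $t$ that can reach $t$. The lengths of the resulting paths to $t$ are linear forms in the weights. Consider the conditions that the weights lie in their intervals, that these paths are shortest, that each step of the walk minimizes perceived cost, and that every edge leaving its last vertex has perceived cost above $r$. They form a feasible rational system of strict and non-strict linear inequalities, and $H$ fails under every solution. Such a system has a solution of polynomial bit size~\cite{schrijver}. So verifying $H$ is in coNP.

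For hardness we start from the $\Sigma_2^p$-complete problem of deciding $\exists X\,\forall Y\,\psi$, where $\psi$ is a disjunction of terms with three literals each~\cite{stockmeyer}. We use the construction of Section~\ref{sec:gates} with $\lambda=1$ and $\rho=b$. Let $K=\lceil1/\eta\rceil$ and $L=K+1$.

\emph{Variables.} The graph $F$ has a vertex $x$ for every variable $x$. If $x\in X$, it is joined to $z$ by two internally disjoint paths, of lengths $K$ and $K+1$. If $x\in Y$, it is joined to $z$ by one edge with weight interval $[K,K+1]$. All other weights in the task graph are exact. Write $y(x)=\dist_H(x,z)-K$.

\emph{Tests.} Consider an occurrence of a literal on the variable $x$, and let $\sigma\in\{0,1\}$ be the value of $x$ that makes it true. Its \emph{test} is an anchor $u$ with spine edges to two new vertices. One of them, $u'$, is an anchor. The other, $u''$, has a shortcut of type $(x,K+\theta)$.
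\begin{itemize}
\item If $\sigma=1$, then $\theta=1/3$, the \emph{pass vertex} is $u'$, and the \emph{fail vertex} is $u''$.
\item If $\sigma=0$, then $\theta=2/3$, the pass vertex is $u''$, and the fail vertex is $u'$.
\end{itemize}
The pass vertex has one spine edge, to the first vertex of a new gate of type $(x,K+\sigma)$. The exit of this gate is the next test of the same term, or $\tau$ if the term is finished. The fail vertex has one spine edge, to the first test of the next term. After the last term, this edge leads instead to an anchor with no outgoing spine edge. The start $s$ is the first test of the first term.

Suppose that some assignment to $X$ makes $\psi$ true for all assignments to $Y$. Let $H$ be the full subgraph obtained by deleting one of the two paths at each $x\in X$, so that $y(x)$ is the assigned value. Fix any weights in the intervals. Then $y(x)\in[0,1]$ for every variable.

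In a test we have $e(u')=0$ and $e(u'')=y(x)-\theta\ge-2/3$. Also $\mu(u)\le0$ and $\mu(u')=\mu(u'')=0$. By~\eqref{eq:adm}, none of the three shortcuts is admissible, and the perceived costs at $u,u',u''$ are at most $C$. From $u$ the agent moves to a successor that minimizes $e$. So he certainly passes if $|y(x)-\sigma|<2/3$, and he can pass only if $|y(x)-\sigma|\le2/3$. Whenever he passes, Lemma~\ref{lem:gate}(a) takes him through the following gate.

Round each $y(x)$ to a nearest value in $\{0,1\}$. The resulting assignment satisfies some term, and each literal of that term has $|y(x)-\sigma|\le1/2$. The agent either reaches $\tau$ through an earlier term, or arrives at this term and passes all its tests. Thus $H$ is a solution for reward $r$.

Conversely, let $H$ be a solution for reward $\alpha r$. Assign $0$ to $x\in X$ if $y(x)=0$, and assign $1$ otherwise. This does not depend on the uncertain weights. Given any assignment to $Y$, let the edge of each $x\in Y$ have weight $K$ plus the value of $x$. The agent reaches $t$ without using a shortcut, so he passes all three gates of some term. By Lemma~\ref{lem:gate}(b), each literal of this term has $|y(x)-\sigma|<1$. Since $y(x)\in\{0,1,\infty\}$, we get $y(x)=\sigma$, and the term is true. Hence $\exists X\,\forall Y\,\psi$ holds.
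\end{proof}

\section{Conclusion and further work}

Motivating subgraphs are hard to find because a designer can profit from plans that the agent would be unable to finish. A margin $\eps$ limits this profit to a factor $\rho(b,\eps)$, and unless $\mathrm P=\mathrm{NP}$ no efficient algorithm has a better constant guarantee than the one obtained by deleting all traps (Theorem~\ref{thm:main}). At $\eps=(b-1)^2/b$ the profit vanishes. With it go the hardness for a fixed number of branchings (Theorem~\ref{thm:simple}) and the sensitivity to rounding (Theorem~\ref{thm:interval}).

Two questions remain. First, Theorem~\ref{thm:promise} matches the ratio $\rho$ when $b\le2$ or $\eps\ge\eps^*/2$. For $b>2$ and $0<\eps<\eps^*/2$, we do not know whether an algorithm can beat $\rho$ if it is promised a solution with margin $\eps$ and may return an ordinary one. Second, for $0<\eps<\eps^*$ the interval problem is NP-hard by Theorem~\ref{thm:main}, but we have proved $\Sigma_2^p$-hardness only for $\eps=0$. There may be a second threshold inside this range at which the problem drops into NP.

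\begin{thebibliography}{99}

\bibitem{akerlof} G.~A. Akerlof. Procrastination and obedience. \emph{American Economic Review}, 81(2):1--19, 1991.

\bibitem{KO} J.~Kleinberg and S.~Oren. Time-inconsistent planning: A computational problem in behavioral economics. \emph{Communications of the ACM}, 61(3):99--107, 2018. arXiv:1405.1254.

\bibitem{tang} P.~Tang, Y.~Teng, Z.~Wang, S.~Xiao, and Y.~Xu. Computational issues in time-inconsistent planning. In \emph{AAAI}, 2017. arXiv:1411.7472.

\bibitem{AK} S.~Albers and D.~Kraft. Motivating time-inconsistent agents: A computational approach. \emph{Theory of Computing Systems}, 63(3):466--487, 2019. arXiv:1601.00479.

\bibitem{FS} F.~V. Fomin and T.~J.~F. Str{\o}mme. Time-inconsistent planning: Simple motivation is hard to find. arXiv:1911.07536, 2019.

\bibitem{BDFGI} T.~Belova, Y.~Dementiev, F.~V. Fomin, P.~A. Golovach, and A.~Ignatiev. How to guide a present-biased agent through prescribed tasks? arXiv:2408.13675, 2024.

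\bibitem{BDIS} T.~Belova, Y.~Dementiev, A.~Ignatiev, and D.~Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

\bibitem{KOR} J.~Kleinberg, S.~Oren, and M.~Raghavan. Planning problems for sophisticated agents with present bias. In \emph{EC}, pages 343--360, 2016. arXiv:1603.08177.

\bibitem{AKunc} S.~Albers and D.~Kraft. The price of uncertainty in present-biased planning. In \emph{WINE}, pages 325--339, 2017. arXiv:1708.07715.

\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.

\bibitem{cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{slivkins} A.~Slivkins. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. \emph{SIAM Journal on Discrete Mathematics}, 24(1):146--157, 2010.

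\bibitem{karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{stockmeyer} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\end{thebibliography}
\end{document}
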